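# A Short Analysis of the Laplace Sampling Method for the k-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Laplace sampling method finds a probably approximately optimal (PAO) hypothesis within the number of trials stated in Strehl's main theorem. The proof is one comparison of two scores followed by Hoeffding's inequality, and it lowers the number of trials by a factor of order $1/\epsilon^2$. The original statement needs a correction: if the final choice is made after *exactly* the stated number of trials, it is false, and we give a counterexample. We prove it with an explicit stopping rule. We also prove it at the exact time, provided that lightly sampled hypotheses are ignored or that the best mean is not extremely close to one.

## 1. Statement of Problem and Background

We are given $k\ge2$ arms, or hypotheses, $H_1,\dots,H_k$, and each trial samples one of them. The rewards of $H_i$ are independent and identically distributed with mean $\mu_i$. They lie strictly between zero and one, in an interval of length $\Delta_i$. Let $\Delta=\max_i\Delta_i>0$, and number the hypotheses so that $\mu_1$ is the largest mean.

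Fix $\epsilon,\delta\in(0,1)$. We call $H_i$ *$\epsilon$-optimal* if $\mu_i\ge\mu_1-\epsilon$, and *bad* otherwise. The PAO goal is to output an $\epsilon$-optimal hypothesis with probability at least $1-\delta$.

### 1.1. Known Work and Results

Fong (1995) showed that the Naive (round-robin) and $\gamma$-IE (interval estimation) methods reach this goal. In the form quoted by Strehl (n.d.), the bound on the number of trials is $\sum_i m(i)$, where

$$m(i)=\frac{4\Delta_i^2}{\epsilon^2}\max\Big\{\ln\frac{k\pi^2}{3\delta},\ 4\ln\frac{8\Delta_i^2}{\epsilon^2}\Big\}.$$

We round numbers of samples and trials up to integers, and we read the undefined $\delta_i$ in Strehl's formula as $\Delta_i$.

Strehl introduced the Laplace method, which has a parameter $z$ and is defined in Section 2. Put

$$n=\max_i m(i),\qquad r=\frac{1-\epsilon/2}{\epsilon/2},\qquad z=rn,\qquad T=\lceil kn(r^2+1)\rceil .$$

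Theorem 4 of that paper, where $n$ is written $n^*$, makes the following claim.

> **(S)** With probability at least $1-\delta$, the hypothesis of greatest sample mean after $T$ trials of the Laplace method is $\epsilon$-optimal.

Read literally, (S) is false for every $\epsilon$ and $\delta$ (Proposition 5), so we cannot prove it in that form. We prove three versions of it, all with the same sampling method and the same $z$, $\epsilon$ and $\delta$.

- If $T$ is a budget and the method may stop early, (S) holds on every instance, and $kn$ trials suffice (Theorem 2).
- After exactly $T$ trials, (S) holds on every instance if the choice is made among hypotheses sampled more than $n$ times (Theorem 3).
- If $\epsilon\le1/2$ and $\mu_1\le1-\epsilon^4/\Delta^2$, then (S) holds with no change (Theorem 4).

We know of no other proof or correction of (S). Szita and Lőrincz (2008) analyzed optimistic initial models in Markov decision processes. Zhou, Li and Wang (2026) studied the regret of a family of greedy rules that contains the Laplace rule, for Bernoulli rewards in an asymptotic regime.

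Several of our ingredients are standard. Comparing the selected arm's index with that of the best arm is the starting point of Auer, Cesa-Bianchi and Fischer (2002). Our Hoeffding step is the usual one for round-robin sampling (Even-Dar, Mannor & Mansour, 2006), in the pairwise form of Bubeck, Munos and Stoltz (2011, Proposition 1). The latter authors also base a final choice on sample counts, and Jamieson et al. (2014) base a stopping rule on them. Our argument treats the Laplace method as an approximation to the "least failures" rule studied by Kelly (1981).

The only result we import is the inequality of Hoeffding (1963). If $X$ is a sum of $N$ independent variables, each confined to an interval of length $\Delta$, then for $x>0$ each of $\Pr[X\ge \mathbb EX+x]$ and $\Pr[X\le \mathbb EX-x]$ is at most $\exp(-2x^2/(N\Delta^2))$.

## 2. The Laplace Sampling Method

A hypothesis with $c$ samples and total reward $s$ is given the estimate $(z+s)/(z+c)$. Each trial samples a hypothesis of greatest estimate, with ties broken arbitrarily.

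It is easier to work with *losses*, a loss being one minus a reward. Draw the reward sequences of all the hypotheses independently in advance. Let $L_i(c)$ be the total loss of the first $c$ samples of $H_i$, which increases with $c$. One minus the estimate is

$$\frac{L_i(c)}{z+c},$$

which we call the *score*. The method therefore selects a hypothesis of least score. A score is zero before the first sample and positive afterwards, so the first $k$ trials sample each hypothesis once.

Write $\beta=\exp(-n\epsilon^2/(4\Delta^2))$. The definition of $n$, together with $\pi^2>9$, gives

$$k\beta\le\frac{\delta}{3}\qquad\text{and}\qquad\beta\le\frac{\epsilon^2}{8\Delta^2}.\tag{1}$$

### 2.1. Basic Theoretical Properties

**Proposition 1**

*With probability at least $1-\delta/3$, there is no moment at which a bad hypothesis has exactly $n$ samples and least score while $H_1$ has at most $n$ samples.*

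*Proof.* Suppose that $H_i$ has $n$ samples and least score while $H_1$ has $c\le n$ samples. Then

$$\frac{L_i(n)}{z+n}\le\frac{L_1(c)}{z+c}\le\frac{L_1(n)}{z}.$$

Since $z/(z+n)=1-\epsilon/2$ and $L_i(n)\le n$, it follows that

$$L_i(n)-L_1(n)\le n\epsilon/2.\tag{2}$$

For a fixed bad $H_i$, the left side of (2) is a sum of $2n$ independent terms, and its mean is $n(\mu_1-\mu_i)>n\epsilon$. By Hoeffding's inequality, (2) has probability at most $\beta$. Summing over the bad hypotheses gives at most $k\beta\le\delta/3$. $\square$

Inequality (2) involves only the first $n$ rewards of two hypotheses, so the order in which the method samples plays no part. The main theorem follows at once.

**Theorem 2**

*Stop the Laplace method the first time it is about to sample a hypothesis that already has $n$ samples. At most $kn<T$ trials are made. With probability at least $1-\delta$, every hypothesis of greatest sample mean is then $\epsilon$-optimal.*

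*Proof.* No hypothesis exceeds $n$ samples, so there are at most $kn$ trials. At the stop, if $H_j$ has $c_j$ samples, then

$$1-(\text{sample mean of }H_j)=(\text{score of }H_j)\cdot\Big(1+\frac{z}{c_j}\Big).$$

The hypothesis about to be sampled minimizes both positive factors on the right. Any hypothesis of greatest sample mean must therefore minimize both as well, so it has least score and $n$ samples. On the event of Proposition 1, it is not bad. $\square$

This completes the proof of the PAO guarantee. If sampling continues past the stop, we also need the sample means to remain accurate. Call a hypothesis *eligible* once it has more than $n$ samples. After more than $kn$ trials, at least one hypothesis is eligible.

**Theorem 3**

*With probability at least $1-2\delta/3$, the following holds for all $t>kn$, and in particular for $t=T$. After $t$ trials, every hypothesis of greatest sample mean among the eligible ones is $\epsilon$-optimal.*

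*Proof.* Let $\theta=\mu_1-\epsilon/2$. Consider the event that, for some $c>n$, the first $c$ rewards of $H_1$ have average at most $\theta$. For each bad $H_i$, consider the event that, for some $c>n$, its first $c$ rewards have average at least $\theta$. By Hoeffding's inequality and (1), each of these at most $k$ events has probability at most

$$\sum_{c>n}e^{-c\epsilon^2/(2\Delta^2)}\le\int_n^\infty e^{-x\epsilon^2/(2\Delta^2)}\,dx=\frac{2\Delta^2}{\epsilon^2}\beta^2\le\beta .$$

So with probability at least $1-2\delta/3$, none of them occurs and the event of Proposition 1 holds. In that case a bad hypothesis can become eligible only after $H_1$ has. From then on its sample mean is below $\theta$, while that of $H_1$ is above $\theta$. $\square$

The eligibility requirement can be dropped unless the best hypothesis has almost no loss.

**Theorem 4**

*Suppose that $\epsilon\le1/2$ and $\mu_1\le1-\epsilon^4/\Delta^2$. With probability at least $1-\delta$, for all $t\ge T$, every hypothesis of greatest sample mean after $t$ trials is $\epsilon$-optimal.*

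*Proof.* Let $h=\lceil nr^2\rceil$, which is at least $n/\epsilon^2$. Markov's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give, for each $i$,

$$\Pr[L_i(h)\le1]\le e\,\mathbb E\,e^{-L_i(h)}\le e^{1-h(1-\mu_1)/2}\le e\beta^2\le\beta .$$

So with probability at least $1-\delta$, the event of Theorem 3 holds and $L_i(h)>1$ for all $i$. It suffices to show that no ineligible hypothesis then has the greatest sample mean.

After $t\ge T$ trials, let $H_i$ be a most sampled hypothesis, with $c+1$ samples. Then $c\ge h\ge rz$, so $L_i(c)>1$ and hence $L_i(c+1)<2L_i(c)$. Let $H_j$ have $d\le n$ samples. Comparing scores at the last selection of $H_i$ gives $L_i(c)/(z+c)\le L_j(d)/z$. Since $r\ge3$,

$$\frac{L_j(d)}{d}\ \ge\ \frac{r\,L_i(c)}{z+c}\ \ge\ \frac{r^2}{r+1}\cdot\frac{L_i(c)}{c}\ \ge\ \frac{2L_i(c)}{c}\ >\ \frac{L_i(c+1)}{c+1}.$$

Thus $H_j$ has a smaller sample mean than $H_i$. $\square$

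### 2.2. Comparison with the Original Argument

Strehl's argument measures each estimate against the fixed level $1-\epsilon/2$. One proposition keeps an estimate above that level for $n$ samples, and another brings it near the sample mean after $r^2n$ samples. These are combined with Fong's theorem in a case analysis.

Proposition 1 instead compares two estimates with each other. Their optimism nearly cancels, so there is no need to wait for it to wear off. This removes both auxiliary propositions, the appeal to Fong's theorem, and the cases.

It also removes the factor $r^2+1\ge2/\epsilon^2$ from the number of trials. When the ranges $\Delta_i$ are equal, the bound $kn$ of Theorem 2 is exactly $\sum_i m(i)$. For such instances, this closes the gap that Strehl noted between the Laplace bound and the bound for the Naive and $\gamma$-IE methods.

## 3. A Counterexample to the Literal Statement

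The original argument does not exclude a lightly sampled hypothesis having the greatest sample mean at trial $T$. This can in fact happen.

**Proposition 5**

*Fix any $\epsilon,\delta\in(0,1)$. There are instances, one for each large even $k$, on which every hypothesis of greatest sample mean after exactly $T$ trials is bad, with probability tending to one as $k\to\infty$. This holds however ties are broken.*

*Proof.* Fix $\Delta\in(\epsilon,1)$ and $q\in(0,1)$ with $(1-q)\Delta>\epsilon$, and let $k=2g$. Every hypothesis will have range $\Delta$. This determines $n$, $z$ and $T$, with $T/g=\Theta(\ln g)$. Put

$$a=\frac{\Delta}{T},\qquad b=\frac{a}{z+1},\qquad p=\frac{g}{T-g-qg/2}.$$

Take $g$ hypotheses of each of two types.

- Type I has loss $b$ with probability $1-p$, and loss $b+\Delta$ otherwise.
- Type II has loss $a$ with probability $q$, and loss $a+\Delta$ otherwise.

For either type, call the larger loss a *miss*. As $g\to\infty$, the numbers $a$, $b$ and $p$ tend to zero. So for large $g$ all rewards lie in $(0,1)$, and the type I mean exceeds the type II mean by at least $(1-q-p)\Delta>\epsilon$. Every type II hypothesis is then bad.

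Between trials $k$ and $T$, a hypothesis with $c$ samples has score

- $cb/(z+c)<b$, if it is of type I and has not missed;
- at least $\Delta/(z+T)\ge b$, if it is of type I and has missed;
- at least $ca/(z+c)\ge b$, if it is of type II.

After the first $k$ trials, the method therefore samples only type I hypotheses that have not missed, for as long as any remain.

Let $G$ be the sum, over the type I hypotheses, of the position of the first miss in each reward sequence. It is a sum of $g$ independent geometric variables of mean $1/p$. Put $R=T-g-G$. If $R\ge0$, then every type I hypothesis has missed by trial $g+G$. At that point every type II hypothesis has one sample, and $R$ trials remain.

The variable $R$ has mean $qg/2$ and variance at most $g/p^2=O(g\ln^2g)$. Let $Q$ count the type II hypotheses whose first sample is not a miss, so that $Q$ is binomial with mean $qg$. By Chebyshev's inequality, $R/g\to q/2$ and $Q/g\to q$ in probability. Hence $0\le R<Q$ with probability tending to one.

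On that event, some type II hypothesis finishes trial $T$ with a single sample, of loss $a$. Every type I hypothesis has missed, and so has average loss greater than $\Delta/T=a$. The greatest sample mean is therefore attained only by hypotheses of type II. $\square$

Two hypotheses already suffice to refute (S). Take $g=1$ and $p=1/T$ in the same construction. The event that $R=0$ and $Q=1$ has probability $qp(1-p)^{T-2}\ge q/(eT)$. Since $T=\Theta(\ln(1/\delta))$ as $\delta\to0$, this exceeds $\delta$ when $\delta$ is small.

## 4. Future Work

For $\epsilon\le1/2$ we may take $\Delta=3/4$ in Proposition 5. For large $k$, those instances have $1-\mu_1\ge p\Delta\ge g\Delta/T$, which is at least an absolute constant times $\epsilon^4/\ln k$. The margin assumed in Theorem 4 therefore cannot in general be reduced by more than a factor of order $\ln k$. We have not determined the exact margin. We also leave open whether $kn$ in Theorem 2 can be replaced by $\sum_i m(i)$ when the ranges differ.
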